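# Comparison-based collaborative filtering without choosing a distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In comparison-based interactive collaborative filtering, $n$ players try to learn their own rankings of $m$ objects while each makes few pairwise comparisons. This is possible when many players have similar rankings, where similarity has meant few disagreeing pairs. We ask which distances between rankings can play this role, and whether one has to be chosen at all.

We give a single polynomial-time algorithm that uses $\lceil m/n\rceil\alpha^{-2}\,\mathrm{polylog}(n+m)$ comparisons per player. The error of each player is at most a constant times her average distance to her $\alpha n$ nearest players. This holds simultaneously for the Ulam distance, the Kendall distance, and every symmetric norm of the displacements, including $\ell_p$ for $1\le p\le\infty$. The nearest players may be different for each distance. The threshold $p=1$ is sharp: for $p<1$, and for the Hamming and Cayley distances, any constant factor requires $\Omega(m)$ comparisons.

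*Keywords:* Collaborative filtering, Recommender systems, Ulam distance, Robust sorting

## 1. Introduction

A recommendation system saves its users work by letting each of them rely on the experience of similar users. Its designer must therefore decide what "similar" means. When tastes are rankings, there are very different ways of being similar. Two viewers may order all films identically, except for a few that one loves and the other hates. Two others may never differ sharply, and yet order most closely matched films differently.

We study this issue in the *interactive* model [12,5,3], in the comparison-based form introduced by Carmel and Patt-Shamir [10]. Each of $n$ players has an unknown ranking of $m$ objects, called her *taste*. A *probe* reveals how one player orders one pair of objects, and all results are public. The goal is to approximate the tastes with few probes per player. According to [10], a player who disagrees with each of $\alpha n$ players on at most $D$ pairs can be given a ranking with $O(D)$ wrong pairs. For $m=n$, the cost is $O(\frac{D^2}{\alpha}\log^2n\log\frac{\log n}{\alpha})$ probes.

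The number of disagreeing pairs, or *Kendall distance*, describes neither example well. Moving one object from first to last place already costs $m-1$. The first example is captured by the *Ulam distance*, which counts the objects that must be moved. The second is captured by the maximum displacement of an object. This leads to our question: *for which distances between rankings is collaborative filtering possible, and must the algorithm know which one applies?*

**Our contribution.** Call two rankings *$(k,\Delta)$-close* if, after at most $k$ objects are deleted, every remaining object is in at most $\Delta$ disagreeing pairs. Our main result is Algorithm $\mathcal U$ (Theorem 5.4), whose only parameter is $\alpha$. It uses
$$O\Big(\Big\lceil\frac mn\Big\rceil\frac1{\alpha^2}\log^6(n+m)\log\frac2\alpha\Big)$$
probes per player and gives each player one ranking. With high probability, for every player and *all* $k$ and $\Delta$: if $\alpha n$ players are $(k,\Delta)$-close to her, then her output is $(O(k),O(\Delta))$-close to her taste.

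It follows that the same output is within a constant factor of the distance to her $\alpha n$ nearest players in the Ulam distance, the Kendall distance, and every symmetric norm of the displacements (Corollary 6.2). The cost does not depend on how large these distances are. The algorithm also combines different kinds of similarity. It can make $O(1)$ pairwise errors for a player who disagrees with every other player on $\Omega(m)$ pairs (Corollary 6.3).

On the negative side, for $\ell_p$ with $p<1$, and for the Hamming and Cayley distances, a constant factor requires $\Omega(m)$ probes even when $\alpha=1/2$ (Theorem 2.1). For these distances, collaboration saves at most a logarithmic factor over sorting alone.

**Related work.** The interactive model goes back to Drineas et al. [12]. For binary grades and $m=n$, exact tastes are reconstructed with $O(\alpha^{-1}\log n)$ probes [5]. Following [3], Nisgav and Patt-Shamir [16] obtain $O(D)$ errors with $O(\alpha^{-1}\log^3n)$ probes. Non-binary grades are treated in [7]. In all these works the distance is computed coordinate by coordinate, and each coordinate can be probed. The Ulam distance is not of this form, and it does not even embed into $\ell_1$ with constant distortion [4].

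For comparisons, [10] gives the bound quoted above. It also gives $O(\lceil m^2/n\rceil\alpha^{-1}\log^3(m+n))$, by treating pairs as objects. For $m=n$ and $D=n^{\Omega(1)}$ both bounds are polynomial in $n$, whereas ours is polylogarithmic whenever $1/\alpha$ is. For small $D$, the first bound of [10] is smaller than ours. We know of no earlier guarantee in this model for the Ulam distance, for $\ell_p$ displacement with $p>1$, or for several distances at once. Statistical work on clustering rankings, such as [18], assumes a generative model.

More is known about a single ranking with faulty comparisons. Ailon et al. [1] approximate the Kendall objective with nearly linearly many queries. Jaiswal et al. [14] achieve expected Ulam error $(3+\varepsilon)k$, also with nearly linearly many queries, when $k$ objects are corrupted. Geissmann et al. [13] bound the displacements under random persistent errors. Our notion of closeness is a symmetric variant of the $(k,\ell)$-nearly sorted sequences of Ben-Moshe et al. [8].

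**Our techniques.** We use the Window Sort of [13], and extend its analysis to handle corrupted objects and local disagreements together. The corrupted objects are charged by a density argument familiar from monotonicity testing [2].

A crowd runs this sort on behalf of a *leader*, who then checks its work. Checking a crowd against one trusted rater appears in [17]. Here the mistakes may be too rare for the leader to find by sampling, so they are located by repeated voting, in the spirit of [6]. Players choose among the leaders' results by the minimum loss-weight rule of [15]. Finally, Window Sort is used again, without probes, to merge the results for different values of $\Delta$.

**Organization.** Section 2 defines the model and proves the lower bound. Section 3 analyzes Window Sort. Section 4 shows how to serve one player, and Section 5 presents Algorithm $\mathcal U$. Section 6 derives the guarantees for specific distances, and Section 7 concludes.

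## 2. Preliminaries

### 2.1. Problem definition

**Instances.** We have a set $P$ of $n$ players and a set $O$ of $m\ge2$ objects. Put $N=n+m$. A *ranking* is a bijection $\sigma:O\to\{1,\dots,m\}$, and $\sigma(x)$ is the *position* of $x$. The taste of player $j$ is an arbitrary fixed ranking $v_j$.

**Closeness and popularity.** The *disagreement graph* $G(\sigma,\tau)$ has vertex set $O$, and its edges are the pairs that $\sigma$ and $\tau$ order differently. The two rankings are *$(k,\Delta)$-close* if $G(\sigma,\tau)-X$ has maximum degree at most $\Delta$ for some set $X$ of at most $k$ objects.

We have $G(\sigma,\pi)\subseteq G(\sigma,\tau)\cup G(\tau,\pi)$. Closeness therefore satisfies a triangle inequality, in which the deleted sets are united and the degree bounds are added.

Given $1/n\le\alpha\le1$, let $k_j(\Delta)$ be the least $k$ such that at least $\alpha n$ players, counting $j$, have tastes that are $(k,\Delta)$-close to $v_j$. This function is nonincreasing in $\Delta$.

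**Algorithms.** In each round, every player may probe one pair. Results and coin tosses are public. The *probe complexity* is the largest number of probes made by a player. "With high probability" (w.h.p.) means with probability at least $1-N^{-c_0}$, for any desired constant $c_0$. The letter $c$ denotes a sufficiently large constant, and sample sizes are rounded up.

### 2.2. Distances between rankings

The *displacement vector* of $\sigma$ and $\tau$ is $(|\sigma(x)-\tau(x)|)_{x\in O}$. We consider the following distances.

- The **Kendall distance** is the number of edges of $G(\sigma,\tau)$.
- The **Ulam distance** is the least $k$ for which $\sigma$ and $\tau$ are $(k,0)$-close.
- A **norm distance** is a symmetric norm of the displacement vector, that is, a norm invariant under permutations and sign changes of the coordinates. Examples are Spearman's footrule ($\ell_1$), Spearman's rho ($\ell_2$) and maximum displacement ($\ell_\infty$).
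- For $0\le p<1$, the metric $d_p$ is $\sum_x|\sigma(x)-\tau(x)|^p$, with $0^0=0$. The case $p=0$ is the **Hamming distance**.
- The **Cayley distance** is the least number of transpositions that turn $\sigma$ into $\tau$. It is at most $d_0$.

The distance used in [10] is described there as a number of transpositions, meaning adjacent ones. The next theorem shows that this restriction is essential.

**Theorem 2.1.** *Let $d$ be $d_p$ for some $0\le p<1$, or let $d$ be the Cayley distance and $p=0$. Let $1\le b<m$ be an integer. For every algorithm with probe complexity at most $b/4$, there are an instance and a player $j$ such that:*

1. *at least $n/2$ players are within distance $b+2m^p$ of $v_j$;*
2. *with probability at least $1/4$, the output of $j$ is at distance at least $(m-1)/2$ from $v_j$.*

**Proof.** Name the objects $0,\dots,m-1$ and write rankings as lists. Divide the players other than $j$ as evenly as possible between the tastes
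$$\sigma=(0,1,\dots,m-1),\qquad\tau=(1,\dots,m-1,0).$$
For $1\le y\le b$, obtain $\sigma_y$ from $\sigma$ by moving $y$ to the front, and obtain $\tau_y$ from $\sigma$ by moving $y$ to the end. Choose $v_j$ uniformly among these $2b$ rankings.

Between $\sigma_y$ and $\sigma$, the objects $0,\dots,y-1$ move by one position, and the only other object that moves is $y$. Between $\tau_y$ and $\tau$, the objects $1,\dots,y-1$ move by one position, and the only others that move are $0$ and $y$. This proves the first claim.

Fix the coins, and consider the execution in which $j$ answers according to $\sigma$. Her probes involve at most $b/2$ objects. If $y$ is not one of them, then the tastes $\sigma_y$ and $\tau_y$ both lead to this same execution. These two rankings differ by a cyclic shift of all $m$ positions, so $d(\sigma_y,\tau_y)\ge m-1$. The output is thus at distance at least $(m-1)/2$ from one of them. Averaging over the coins and the instances gives the second claim. □

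For a constant $s\ge1$ and large $m$, take $b=\lfloor m/(4s)\rfloor$. The theorem shows that error at most $s$ times the distance to the nearest $n/2$ players requires $\Omega(m)$ probes, however large $n$ is.

## 3. Sorting with unreliable scores: algorithm $\mathcal{WS}$

This section is deterministic and involves no players.

### 3.1. Description

Let $M=2^\ell$ be the least power of two that is at least $m$. The *levels* are $w=M,M/2,\dots,1$. At level $w$ the algorithm holds a ranking $\pi_w$, receives a score for each object, and sorts by these scores.

**Algorithm 3.1** $\mathcal{WS}$ (Window Sort [13], with externally supplied scores).

1. Let $\pi_M$ be any ranking.
2. For $w=M,M/2,\dots,1$:
   - obtain for each object $x$ a real score $s(x,w)$ with $|s(x,w)-\pi_w(x)|\le w$;
   - let $\pi_{w/2}$ order the objects by increasing score, breaking ties arbitrarily.
3. Return $u=\pi_{1/2}$.

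The *window* of $x$ at level $w$ is $\Gamma_w(x)=\{y\ne x:|\pi_w(y)-\pi_w(x)|\le w\}$. Given a run, the score that a ranking $v$ would assign to $x$ is
$$s^v(x,w)=1+|\{y:\pi_w(y)<\pi_w(x)-w\}|+|\{y\in\Gamma_w(x):v(y)<v(x)\}|.\tag{1}$$
This is within $w$ of $\pi_w(x)$. It remains so if the last term is replaced by any number between $0$ and $|\Gamma_w(x)|$.

### 3.2. Analysis

Fix an arbitrary run. The first lemma is as in [13].

**Lemma 3.1.** *At level $w$, each object moves by at most $2w$ positions. Hence $|u(x)-\pi_{w/2}(x)|\le2(w-1)$ and $|u(x)-\pi_w(x)|<4w$.*

**Proof.** Objects more than $2w$ positions before $x$ have smaller scores than $x$, and objects more than $2w$ positions after $x$ have larger scores. The two inequalities follow by summing over the levels. □

The next lemma is the discrete Hardy–Littlewood maximal inequality.

**Lemma 3.2.** *For $X\subseteq O$ and $\beta\ge1$, there is a set $X^\beta\supseteq X$ of size at most $2\beta|X|$ with the following property. If $x\notin X^\beta$ and $r\ge0$, then fewer than $(2r+1)/\beta$ objects of $X$ lie within $r$ positions of $x$ in $u$.*

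**Proof.** Let $X^\beta$ be the union of all intervals $J$ of $u$ with $|J|\le\beta|J\cap X|$. A minimal family of such intervals with the same union covers each object at most twice. Its total length is therefore at most $2\beta|X|$. □

Close rankings assign similar scores, outside one small set that serves for all levels.

**Lemma 3.3.** *For $X\subseteq O$ and $0<\varepsilon\le1$, there is a set $X'$ of size at most $38|X|/\varepsilon$ with the following property. If $w$ is a level and $G(v,v')-X$ has maximum degree at most $\varepsilon w$, then*
$$|s^v(x,w)-s^{v'}(x,w)|\le2\varepsilon w\quad\text{for all }x\notin X'.$$

**Proof.** Take $X'=X^\beta$ with $\beta=19/\varepsilon$, and let $x\notin X'$. By Lemma 3.1, $\Gamma_w(x)$ lies within $9w$ positions of $x$ in $u$. It therefore contains at most $\varepsilon w$ objects of $X$. Since $x\notin X$, at most $\varepsilon w$ objects outside $X$ are adjacent to $x$ in $G(v,v')$. □

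Conversely, scores that are mostly accurate produce a close ranking. The difficulty is that misplaced objects can shift all other positions by much more than $w$. We therefore compare the scores with ranks among the well-behaved objects only, and show that the offset is nearly constant locally.

**Theorem 3.4.** *Let $v$ be a ranking, let $W\ge1$ be a power of two, and let $X\subseteq O$. Suppose that $|s(x,w)-s^v(x,w)|\le w/16$ for all $x\notin X$ and all levels $w\ge W$. Then $u$ is $(1568|X|,\,8(W-1))$-close to $v$.*

**Proof.** The claim is trivial if $W>M$, so let $W\le M$. For $w\in\{W/2,W,\dots,M\}$, call $x$ *$w$-safe* if $x\notin X$ and, for every level $w'>w$, at most $w'/16$ objects of $X$ lie within $24(w'-w)$ positions of $x$ in $u$. A $(w/2)$-safe object is also $w$-safe. By Lemma 3.2 with $\beta=784$, all but $1568|X|$ objects are $(W/2)$-safe.

We prove the following by downward induction on $w$:

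> If $\pi_w$ and $v$ disagree on two $w$-safe objects, then these objects are at most $w$ positions apart in $\pi_w$.

This is clear for $w=M$. Assume it for a level $w\ge W$. Write $\pi=\pi_w$ and $s(z)=s(z,w)$, and let $S$ be the set of $w$-safe objects. Let $x,y$ be $(w/2)$-safe, with $v(y)<v(x)$ and $\pi_{w/2}(x)<\pi_{w/2}(y)$. Let $I$ be the interval of $\pi_{w/2}$ from $x$ to $y$, inclusive. It suffices to show that $|I|\le w/2$.

Let $J$ be the set of objects within $4w$ positions of $x$ in $\pi$. By Lemma 3.1, they are within $12w$ positions of $x$ in $u$. Since $x$ is $(w/2)$-safe, we have $|J\cap X|\le w/16$. Moreover, $24(w'-w)+12w=24(w'-w/2)$, so every object of $J\setminus X$ is $w$-safe. Thus
$$|J\setminus S|\le w/16.\tag{2}$$

The induction hypothesis gives $\pi(y)\le\pi(x)+w$. Every $z\in I$ has $s(x)\le s(z)\le s(y)$, and hence $\pi(x)-2w\le\pi(z)\le\pi(x)+3w$. So $J$ contains both $z$ and its window.

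For $z\in S$, let $\mathrm{rk}(z)$ be the position of $z$ in the restriction of $v$ to $S$. By the induction hypothesis, the objects of $S$ before the window of $z$ precede $z$ in $v$, and those after the window follow it. Therefore $\mathrm{rk}(z)$ is exactly what (1) gives when only objects of $S$ are counted.

Let $a$ be the number of objects outside $S$ that precede $J$ in $\pi$. By (2), every $z\in I\cap S$ satisfies $0\le s^v(z,w)-\mathrm{rk}(z)-a\le w/16$. Since $z\notin X$, it follows that
$$-w/16\le s(z)-\mathrm{rk}(z)-a\le2w/16.$$
Apply this to $x$, $z$ and $y$, and use $s(x)\le s(z)\le s(y)$. We obtain
$$\mathrm{rk}(x)-3w/16\le\mathrm{rk}(z)\le\mathrm{rk}(y)+3w/16.$$
As $\mathrm{rk}(y)\le\mathrm{rk}(x)-1$, this range contains at most $6w/16$ integers. Together with (2), this gives $|I|\le7w/16$ and completes the induction.

Finally, suppose that $u$ and $v$ disagree on two $(W/2)$-safe objects. If $\pi_{W/2}$ disagrees with $v$ on them, they are at most $\lfloor W/2\rfloor\le W-1$ positions apart in $\pi_{W/2}$. Otherwise $\pi_{W/2}$ disagrees with $u$ on them, and by Lemma 3.1 they are at most $4(W-1)$ positions apart in $\pi_{W/2}$. Each object is thus in at most $8(W-1)$ such pairs. □

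## 4. Serving one player: algorithm Lead

We now fix a player $g$, called the *leader*, and a power of two $W$. We compute a short list that contains a good approximation of $v_g$.

Put $K=\alpha n$. From now on we assume $K\ge c\log N$. Otherwise every player can sort alone, using $O(m\log m)=O((m/K)\log^2N)$ probes, which is within all our bounds.

### 4.1. Description

The algorithm maintains a team $T$, initially all of $P$, and works in *epochs*. In each epoch the team runs $\mathcal{WS}$ with median scores. It then looks for objects whose scores many members dispute, and uses them to dismiss the members least like the leader. At most a sixth of the team is dismissed in one epoch. This cap lets us work without knowing $k$: if a player close to the leader is dismissed, then the ranking of that epoch is already good.

During a run of $\mathcal{WS}$, the *estimate* $e_i(x,w)$ of player $i$ is defined by (1) with $v=v_i$, except that the last term is estimated by sampling. We draw $c\log N$ independent uniform objects from $\Gamma_w(x)$, and multiply $|\Gamma_w(x)|$ by the fraction of them that $i$ prefers to $x$. In each epoch these samples are drawn once for every triple $(i,x,w)$, but the probes are made only when the estimate is needed. To *inspect* $x$ is to evaluate one's estimates for $x$ at all levels. This takes $O(\log^2N)$ probes.

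For a function $f(x,w)$, write
$$\|f\|_x=\max_{w\ge W}|f(x,w)|/w,$$
where the maximum is over levels and is $0$ if $W>M$. Let $\gamma=1/64$, and define
$$Z_i=\{x:\|e_i-e_g\|_x>\gamma\}.$$
These are the objects on which $i$ differs from the leader. We say that $i$ *contests* $x$ if $\|e_i-s\|_x>2\gamma$, where $s$ denotes the scores used in the run.

**Algorithm 4.1** Lead$(g,W)$.

Set $T=P$ and $\mathcal L=\emptyset$. While $|T|\ge K$, perform an epoch as follows. When $|T|<K$, return $\mathcal L$.

1. Set $T_0=T$ and $H=O$.
2. Run $\mathcal{WS}$, where $s(x,w)$ is the median of $e_i(x,w)$ over $2\lceil c\log N\rceil+1$ independent uniform players $i\in T_0$. Add the output to $\mathcal L$.
3. If $H=\emptyset$, return $\mathcal L$.
4. Draw $c\alpha^{-1}\log N$ independent uniform objects from $H$. The leader and all players of $T$ inspect them. For $i\in T$, let $f_i$ be the fraction of the draws that lie in $Z_i$.
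5. While $\max_{i\in T}f_i>\alpha/32$, remove from $T$ a player who attains the maximum. End the epoch as soon as $|T_0\setminus T|=\lfloor|T_0|/6\rfloor$.
6. Each player of $T$ inspects each $x\in H$ independently with probability $\rho=(c\log N)/K$. Keep $x$ in $H$ if and only if at least $\rho K/4$ of these inspectors contest it. Go to step 3.

### 4.2. Analysis

**Lemma 4.1.** *For each execution of a step, conditioned on the past, the relevant statements below hold w.h.p.*

- *(a) In step 2, $|e_i(x,w)-s^{v_i}(x,w)|\le w/256$ for all $i,x,w$.*
- *(b) In step 2, for all $x,w$, at least $|T_0|/3$ players of $T_0$ have $e_i(x,w)\ge s(x,w)$, and at least $|T_0|/3$ have $e_i(x,w)\le s(x,w)$.*
- *(c) In step 4, let $\varphi_i=|Z_i\cap H|/|H|$. If $\varphi_i<\alpha/64$, then $f_i\le\alpha/32$. Otherwise $\varphi_i/2\le f_i\le2\varphi_i$.*
- *(d) In step 6, every object of $H$ contested by at least $K/2$ players of $T$ is kept. Every object contested by fewer than $K/8$ is dropped.*
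- *(e) Each player evaluates $O((m/K+1)\log N)$ estimates per level in step 2, and inspects $O(\rho|H|+\log N)$ objects in step 6.*

**Proof.** All five statements follow from Chernoff–Hoeffding bounds and the union bound. For (a), use $|\Gamma_w(x)|\le2w$.

For (b), condition on the estimates. Consider the players $i\in T_0$ for which fewer than $|T_0|/3$ members have an estimate of at least $e_i(x,w)$. They form less than a third of $T_0$, and the median is the estimate of such a player only if they make up most of the sample. The other direction is symmetric.

For (c) and (d), condition on the run and on all its estimates. This fixes the sets $Z_i$ and determines who contests what. The samples are fresh, and all thresholds correspond to counts of $\Omega(c\log N)$. The loads in (e) are binomial. □

We assume these statements from now on. As long as they hold, the algorithm makes polynomially many steps, as shown below, so a union bound covers the whole execution.

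**Lemma 4.2.** *Throughout an epoch, every $x$ with $\|s-e_g\|_x>\gamma$ belongs to $Z_i$ for at least $|T_0|/6$ players $i\in T$.*

**Proof.** At some level $w\ge W$, the score of $x$ is more than $\gamma w$ above or below the leader's estimate. By Lemma 4.1(b), so are the estimates of at least $|T_0|/3$ players of $T_0$. At most $|T_0|/6$ of them have been removed. □

**Lemma 4.3.** *Each execution of step 6 reduces $|H|$ by a factor of at least two.*

**Proof.** When step 6 is reached, every $i\in T$ has $f_i\le\alpha/32$, and hence $\varphi_i\le\alpha/16$. Therefore
$$\sum_{i\in T}|Z_i\cap H|\le K|H|/16.$$
It suffices to show that each kept object $x$ lies in $Z_i$ for at least $K/8$ players $i\in T$. If $\|s-e_g\|_x>\gamma$, this follows from Lemma 4.2, since $|T_0|\ge K$. Otherwise, every player $i$ who contests $x$ has $x\in Z_i$, and Lemma 4.1(d) applies. □

**Theorem 4.4.** *W.h.p., Lead$(g,W)$ returns $O(\log\frac2\alpha)$ rankings and uses $O(\lceil\frac mn\rceil\frac1\alpha\log^4N\log\frac2\alpha)$ probes per player. If at least $\alpha n$ players are $(k,W/256)$-close to $v_g$, then one of these rankings is $(O(k),\,8(W-1))$-close to $v_g$.*

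**Proof.** Every epoch but the last removes at least a twelfth of the team, so there are $O(\log\frac2\alpha)$ epochs. By Lemma 4.3, an epoch repeats steps 3–6 at most $O(\log N)$ times, and the sizes of $H$ in these repetitions sum to at most $2m$. In one epoch, a player thus makes $O((m/K+1)\log^3N)$ probes in step 2, $O(\alpha^{-1}\log^4N)$ in step 4, and $O((m/K)\log^3N+\log^4N)$ in step 6. This proves the probe bound.

Let $F$ be the set of at least $K$ close players. Apply Lemma 3.3 with $\varepsilon=1/256$, together with Lemma 4.1(a). Since $4/256=\gamma$, in every epoch each $i\in F$ satisfies
$$|Z_i|\le\zeta,\qquad\text{where }\zeta=38\cdot256\,k.$$

Consider the first epoch in which a member of $F$ is removed, or the last epoch if this never happens. For this epoch define
$$B=\{x:\|s-e_g\|_x>3\gamma\}.$$
Let $B'$ consist of the objects of $B$ that lie in $Z_i$ for at most half of the players $i\in F$. By counting, $|B\setminus B'|\le2\zeta$.

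If $x\in B\setminus Z_i$, then $i$ contests $x$. So every object of $B'$ is contested by at least $K/2$ members of $F$. By Lemma 4.1(d), we have $B'\subseteq H$ as long as $F\subseteq T$.

If no member of $F$ is ever removed, then $|T|\ge K$ throughout. The algorithm must then stop in step 3, and so $B'=\emptyset$.

Otherwise, consider the moment just before the first member $i$ of $F$ is removed. Since $f_i>\alpha/32$, Lemma 4.1(c) gives $\varphi_i\ge\alpha/64$ and $f_i\le2\varphi_i$. Every $i'\in T$ has $f_{i'}\le f_i$, and so
$$\varphi_{i'}\le\max(\alpha/64,\,2f_{i'})\le4\varphi_i.$$
Thus $|Z_{i'}\cap H|\le4\zeta$ for all $i'\in T$. By Lemma 4.2,
$$|B'|\cdot|T_0|/6\le\sum_{i'\in T}|Z_{i'}\cap H|\le4\zeta|T_0|.$$

In both cases $|B|\le26\zeta$. For $x\notin B$ we have $\|s-s^{v_g}\|_x\le3\gamma+1/256<1/16$. The result follows from Theorem 3.4 with $X=B$. □

## 5. All players and all scales: algorithm $\mathcal U$

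### 5.1. Description

Algorithm $\mathcal U$ runs Lead for a random set of leaders, at every scale. Each player then selects one ranking for each scale, and merges her selections.

Selecting and merging use the same construction. Given rankings $\sigma,\tau$ and an integer $b\ge1$, greedily choose an inclusion-maximal set $R$ of edges of $G(\sigma,\tau)$ in which all degrees are at most $b$. Let $Y_b(\sigma,\tau)$ be the set of objects of degree exactly $b$ in $R$. If this set is nonempty, a *test pair* is drawn by choosing a uniform object of it, and then a uniform edge of $R$ at that object.

**Procedure Select$(\mathcal L,\Delta)$.** For each unordered pair $\sigma,\tau\in\mathcal L$ for which $Y=Y_{8\Delta+1}(\sigma,\tau)$ is nonempty, the player probes $2\lceil c\log N\rceil+1$ independent test pairs. The ranking contradicted by most of the answers receives a *charge* of $|Y|$. The procedure returns a ranking whose largest charge is smallest, counting no charge as zero.

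**Procedure Blend$(\sigma_0,\dots,\sigma_\ell;a)$.** Here $a$ is a positive integer, and we write $\Delta_t=a(2^t-1)$. The idea is to let the ranking selected for each scale supply the scores of $\mathcal{WS}$ at that scale. Done directly, this could accumulate new exceptional objects at each of the $\ell+1$ scales. So we switch rankings only when the observed number of exceptions halves. No probes are made.

1. For $q\le t$, let $Y_{q,t}=Y_{4\Delta_t+1}(\sigma_q,\sigma_t)$. Let $h_r=\max\{|Y_{q,t}|:r\le q\le t\le\ell\}$.
2. Declare $0$ an *anchor*. After an anchor $r$, the next anchor is the least $r'>r$ with $h_{r'}<h_r/2$, if there is one. Let $r(t)$ be the largest anchor that is at most $t$.
3. For each level $w$, let $t(w)$ be the largest $t\le\ell$ with $416\Delta_t\le w$.
4. Run $\mathcal{WS}$, using at level $w$ the scores (1) of the ranking $\sigma_{r(t(w))}$. Return its output.

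For $0\le t\le\ell$, let $\delta_t=2^t-1$, and let $W_t\ge1$ be the least power of two that is at least $512\delta_t$. Then $W_t-1\le1024\delta_t$. Put $A=8193$.

**Algorithm 5.1** $\mathcal U(\alpha)$.

1. Choose $c\alpha^{-1}\log N$ independent uniform players as leaders.
2. For $t=0,\dots,\ell$, let $\mathcal L_t$ be the union of the lists Lead$(g,W_t)$ over all leaders $g$.
3. Each player $j$ computes $\sigma_t=\text{Select}(\mathcal L_t,A\delta_t)$ for $t=0,\dots,\ell$.
4. Player $j$ outputs $u_j=\text{Blend}(\sigma_0,\dots,\sigma_\ell;9A)$.

### 5.2. Analysis

**Lemma 5.1.** *Let $Y=Y_b(\sigma,\tau)$.*

- *(a) The graph $G(\sigma,\tau)-Y$ has maximum degree less than $b$.*
- *(b) If $Y\ne\emptyset$ and $v$ is $(k,\Delta)$-close to $\sigma$, then $v$ and $\sigma$ disagree on a test pair with probability at most $2k/|Y|+\Delta/b$. The same holds with $\tau$ in place of $\sigma$.*
- *(c) If $\sigma$ and $\tau$ are $(k,b/2)$-close, then $|Y|\le4k$.*

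**Proof.** By maximality, every edge of $G(\sigma,\tau)$ with both ends outside $Y$ belongs to $R$. This gives (a).

For (b), there are $b|Y|$ equally likely choices of an object and an edge. Let $X$ be the deleted set that witnesses closeness. At most $kb$ edges of $R$ meet $X$, and they account for at most $2kb$ choices. The edges of $G(\sigma,v)-X$ account for at most $\Delta|Y|$ choices.

For (c), we may assume $Y\neq\emptyset$. Applying (b) with $v=\tau$ gives $1\le2k/|Y|+1/2$. □

**Lemma 5.2.** *Suppose that some $\sigma^*\in\mathcal L$ is $(k,\Delta)$-close to $v_j$, where $\Delta$ is an integer and $|\mathcal L|\le\mathrm{poly}(N)$. Then w.h.p. the ranking that player $j$ obtains from Select$(\mathcal L,\Delta)$ is $(17k,9\Delta)$-close to $v_j$.*

**Proof.** Consider a comparison involving $\sigma^*$ in which $|Y|>16k$. By Lemma 5.1(b), each test pair contradicts $\sigma^*$ with probability at most $1/4$. So w.h.p. all charges of $\sigma^*$ are at most $16k$, and then the same is true of the returned ranking $\sigma$.

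If $Y_{8\Delta+1}(\sigma,\sigma^*)$ is nonempty, one of the two rankings was charged its size. This size is therefore at most $16k$. By Lemma 5.1(a), $\sigma$ is $(16k,8\Delta)$-close to $\sigma^*$, and the triangle inequality finishes the proof. □

**Lemma 5.3.** *Suppose that $k_0\ge\dots\ge k_\ell$ and that each $\sigma_t$ is $(k_t,\Delta_t)$-close to $v$. Then the output of Blend is $(O(k_q),O(\Delta_q))$-close to $v$ for every $q$.*

**Proof.** For $q\le t$, the rankings $\sigma_q$ and $\sigma_t$ are $(2k_q,2\Delta_t)$-close. Lemma 5.1(c) gives $|Y_{q,t}|\le8k_q$, and hence $h_q\le8k_q$. By the choice of anchors, $h_{r(q)}\le2h_q$.

Fix $q$. Let $X$ be the union of the following sets:

- a set of at most $k_q$ objects that witnesses the closeness of $\sigma_q$ and $v$;
- the set $Y_{r(q),q}$;
- the sets $Y_{r,r'}$ for all consecutive anchors $r<r'$ with $r\ge r(q)$.

Since $h$ at least halves from one anchor to the next,
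$$|X|\le k_q+h_{r(q)}+2h_{r(q)}\le49k_q.$$

For $t\ge q$, pass from $v$ to $\sigma_q$, then to $\sigma_{r(q)}$, and then along the anchors to $\sigma_{r(t)}$. By Lemma 5.1(a), the graph $G(v,\sigma_{r(t)})-X$ has maximum degree at most
$$\Delta_q+4\Delta_q+4\sum_{r\le t}\Delta_r\le13\Delta_t.$$

Let $W\ge1$ be the least power of two that is at least $416\Delta_q$, so that $W-1\le832\Delta_q$. Every level $w\ge W$ has $t(w)\ge q$ and $13\Delta_{t(w)}\le w/32$. Apply Lemma 3.3 with $\varepsilon=1/32$. Outside a single set of $O(k_q)$ objects, the scores used at all levels $w\ge W$ are within $w/16$ of $s^v$. The claim now follows from Theorem 3.4. □

We can now prove the main result.

**Theorem 5.4.** *There is an absolute constant $C\ge1$ such that w.h.p., for every player $j$ and every $\Delta\ge0$, the output $u_j$ of Algorithm $\mathcal U$ is $(Ck_j(\Delta),\,C\Delta)$-close to $v_j$. The algorithm runs in polynomial time, and its probe complexity and number of rounds are*
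$$O\Big(\Big\lceil\frac mn\Big\rceil\frac1{\alpha^2}\log^6N\log\frac2\alpha\Big).$$

**Proof.** Fix $j$ and $t$, and put $k_t=k_j(\delta_t)$. At least $\alpha n$ players are $(k_t,\delta_t)$-close to $v_j$, so w.h.p. one of them is a leader $g$. All these players are $(2k_t,2\delta_t)$-close to $v_g$, and $2\delta_t\le W_t/256$.

By Theorem 4.4, $\mathcal L_t$ contains a ranking that is $(O(k_t),8192\delta_t)$-close to $v_g$. This ranking is $(O(k_t),A\delta_t)$-close to $v_j$. By Lemma 5.2, the selected ranking $\sigma_t$ is $(O(k_t),9A\delta_t)$-close to $v_j$. By the union bound, this holds w.h.p. for all $j$ and $t$ together. Lemma 5.3 then shows that $u_j$ is $(O(k_t),O(\delta_t))$-close to $v_j$ for all $t$.

Now consider any $\Delta$. Degrees are integers less than $m$, so we may assume that $\Delta$ is one too. The least $t$ with $\delta_t\ge\Delta$ satisfies $\delta_t\le2\Delta$ and $k_t\le k_j(\Delta)$. This proves the guarantee.

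There are $O(\alpha^{-1}\log^2N)$ calls to Lead, and by Theorem 4.4 they give the stated probe bound. Each list $\mathcal L_t$ has size $O(\alpha^{-1}\log N\log\frac2\alpha)$. The calls to Select thus cost each player $O(\alpha^{-2}\log^4N\log^2\frac2\alpha)$ probes, which is within the same bound.

All probes are made in batches that are known when the batch begins, and we have added up the maximum loads of these batches. Hence the bound also applies to rounds. In the unlikely event that it would be exceeded, the algorithm can stop. All computations are clearly polynomial. □

If only one designated player has to be served, she can act as the only leader. The same proof then gives her the same guarantee with $O(\lceil\frac mn\rceil\frac1\alpha\log^5N\log\frac2\alpha)$ probes per player.

## 6. The case of specific distances

We use two classical facts.

- *Ky Fan dominance* (see [9, Chapter IV]). Let $x,y$ be nonnegative vectors. If, for every $r$, the sum of the $r$ largest entries of $x$ is at most that of $y$, then $\|x\|\le\|y\|$ for every symmetric norm.
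- *The Diaconis–Graham inequality* [11]. Spearman's footrule lies between the Kendall distance and twice the Kendall distance.

**Lemma 6.1.** *Let $C\ge1$ and $a_1\ge\dots\ge a_m\ge0$. Suppose that $u$ and $v$ are $(C(k-1),a_k)$-close for each $k=1,\dots,m$. Then any $r$ objects have total degree at most $8C(a_1+\dots+a_r)$ in $G(u,v)$.*

**Proof.** Let $t=\lfloor\log_2r\rfloor$. For $0\le i\le t$, let $X_i$ be the deleted set for $k=2^i$. In particular $X_0=\emptyset$.

The edges that avoid $X_t$ contribute at most $ra_{2^t}$ to the total degree. Every other edge avoids $X_i$ and meets $X_{i+1}$ for some $i<t$. For a given $i$ there are at most $C2^{i+1}a_{2^i}$ such edges, and each contributes at most two. The total is therefore at most
$$4C\sum_{i\le t}2^ia_{2^i}\le8C\sum_{k\le r}a_k.\qquad\square$$

**Corollary 6.2.** *Run $\mathcal U$ with parameter $\alpha/2$. There is an absolute constant $C'$ such that w.h.p.*
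$$d(u_j,v_j)\le\frac{C'}{|F|}\sum_{i\in F}d(v_i,v_j)$$
*holds simultaneously for all players $j$, all sets $F$ of at least $\alpha n$ players, and all $d$ among the Ulam distance, the Kendall distance and the norm distances.*

**Proof.** Assume the conclusion of Theorem 5.4, and fix $j$ and $F$. At least half of $F$ is within twice the average Ulam distance of $v_j$. So the Ulam case follows by taking $\Delta=0$.

For $i\in F$, let $b_i(1)\ge\dots\ge b_i(m)$ be the sorted displacement vector of $v_i$ and $v_j$. Let $\bar b$ be the average of these vectors. Delete the $k-1$ most displaced objects. Any remaining pair on which $v_i$ and $v_j$ disagree is then at most $2b_i(k)$ positions apart in $v_j$. Hence $v_i$ and $v_j$ are $(k-1,4b_i(k))$-close.

For each $k$, at least half of $F$ has $b_i(k)\le2\bar b(k)$. By Theorem 5.4, $u_j$ is therefore $(C(k-1),8C\bar b(k))$-close to $v_j$.

The displacement of an object is at most its degree in the disagreement graph. By Lemma 6.1 and Ky Fan dominance, every symmetric norm of the displacement vector of $u_j$ and $v_j$ is at most
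$$64C^2\|\bar b\|\le\frac{64C^2}{|F|}\sum_{i\in F}\|b_i\|.$$
This proves the claim for norm distances. The Kendall case follows from the $\ell_1$ case by the Diaconis–Graham inequality. □

In particular, every $(\alpha,D)$-popular player in the sense of [10] gets $O(D)$ wrong pairs, at a cost independent of $D$. Theorem 5.4 says more, even if wrong pairs are all that matters.

**Corollary 6.3.** *Under $\mathcal U(\alpha)$, w.h.p. the Kendall distance between $u_j$ and $v_j$ is $O\big(\sum_{\Delta=0}^{m-1}k_j(\Delta)\big)$ for every player $j$.*

**Proof.** Let $D_k$ be the number of integers $\Delta\ge0$ with $k_j(\Delta)\ge k$. Then $k_j(D_k)\le k-1$ and $\sum_kD_k=\sum_\Delta k_j(\Delta)$. Apply Theorem 5.4, and then Lemma 6.1 with $a_k=CD_k$ and $r=m$. □

For example, let half of the other players hold $v_j$ with its first object moved to the end. Let the other half hold $v_j$ with positions $2i-1$ and $2i$ exchanged for every $i$. Every other player then disagrees with $j$ on at least $\lfloor m/2\rfloor$ pairs. But for $\alpha=1/2$ we have $k_j(0)\le1$ and $k_j(1)=0$, so $u_j$ has only $O(1)$ wrong pairs.

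## 7. Conclusions and open problems

We have shown that the classical distances between rankings fall into two groups. For the Ulam distance, the Kendall distance and all norm distances, one algorithm achieves a constant factor for all of them at once. Its probe complexity is polylogarithmic when $m/n$ and $1/\alpha$ are. For the Hamming and Cayley distances, and for $d_p$ with $p<1$, a constant factor requires $\Omega(m)$ probes.

We have not optimized the constants, which are large, or the logarithmic factors. The main remaining gap is the dependence on $\alpha$. The lower bound of [10] for exact tastes is $\Omega(m\log m/(\alpha n))$. For $m\ge n$ we match it up to logarithmic factors when serving one player, but we pay another factor of $1/\alpha$ to serve everyone. We do not know whether this factor is necessary. It would also be interesting to allow ties and incomparable objects, and to treat distances that give more weight to the top of a ranking.

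## References

[1] N. Ailon, R. Begleiter, E. Ezra, Active learning using smooth relative regret approximations with applications, arXiv:1110.2136.

[2] N. Ailon, B. Chazelle, S. Comandur, D. Liu, Estimating the distance to a monotone function, Random Struct. Algorithms 31 (2007).

[3] N. Alon, B. Awerbuch, Y. Azar, B. Patt-Shamir, Tell me who I am: an interactive recommendation system, Theory Comput. Syst. 45 (2009) 261–279.

[4] A. Andoni, R. Krauthgamer, The computational hardness of estimating edit distance, SIAM J. Comput. 39 (2010).

[5] B. Awerbuch, Y. Azar, Z. Lotker, B. Patt-Shamir, M.R. Tuttle, Collaborate with strangers to find own preferences, Theory Comput. Syst. 42 (2008) 27–41.

[6] B. Awerbuch, B. Patt-Shamir, D. Peleg, M.R. Tuttle, Adaptive collaboration in peer-to-peer systems, in: Proc. ICDCS, 2005.

[7] Y. Azar, A. Nisgav, B. Patt-Shamir, Recommender systems with non-binary grades, in: Proc. SPAA, 2011, pp. 245–252.

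[8] S. Ben-Moshe, Y. Kanza, E. Fischer, A. Matsliah, M. Fischer, C. Staelin, Detecting and exploiting near-sortedness for efficient relational query evaluation, in: Proc. ICDT, 2011.

[9] R. Bhatia, Matrix Analysis, Springer, 1997.

[10] Y. Carmel, B. Patt-Shamir, Comparison-based interactive collaborative filtering, Theoret. Comput. Sci. 628 (2016) 40–49.

[11] P. Diaconis, R.L. Graham, Spearman's footrule as a measure of disarray, J. R. Stat. Soc. B 39 (1977) 262–268.

[12] P. Drineas, I. Kerenidis, P. Raghavan, Competitive recommendation systems, in: Proc. STOC, 2002, pp. 82–90.

[13] B. Geissmann, S. Leucci, C.-H. Liu, P. Penna, Sorting with recurrent comparison errors, in: Proc. ISAAC, 2017, arXiv:1709.07249.

[14] R. Jaiswal, A. Kumar, J. Yadav, Robust-sorting and applications to Ulam-median, in: Proc. ICALP, 2025, arXiv:2502.07653.

[15] S. Mahalanabis, D. Štefankovič, Density estimation in linear time, in: Proc. COLT, 2008.

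[16] A. Nisgav, B. Patt-Shamir, Improved collaborative filtering, in: Proc. ISAAC, 2011, pp. 425–434.

[17] J. Steinhardt, G. Valiant, M. Charikar, Avoiding imposters and delinquents: adversarial crowdsourcing and peer prediction, in: Proc. NIPS, 2016.

[18] R. Wu, J. Xu, R. Srikant, L. Massoulié, M. Lelarge, B. Hajek, Clustering and inference from pairwise comparisons, arXiv:1502.04631.
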